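# Optimal control of the two-dimensional Navier–Stokes equations with vanishing viscosity and vorticity weight: a convex limit and a Riccati test for global optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for the instationary Navier–Stokes equations in a smooth planar domain, with no-slip walls, a smooth initial state and a control acting in the whole domain. The viscosity $\nu$ and the weight $\alpha_R$ of the vorticity term tend to zero with $\nu/\alpha_R\to0$. Box constraints are absent or recede to infinity. We prove that these nonconvex problems Γ-converge to an explicit convex problem. Local solutions with bounded cost, strongly convergent controls and a uniform $L^2$-radius of optimality are therefore asymptotically global. A smooth inviscid extremal is asymptotically optimal, locally in $L^2$ or globally, if and only if a scalar Riccati equation does not blow up at a positive time. A coercive second derivative of the Lagrangian does not imply this. We also give smooth data for which the globally optimal flows converge only weakly, to a limit that violates the Euler equations.

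**Key words.** Optimal control, Navier–Stokes equations, inviscid limit, relaxation, global optimality, Riccati equation

**AMS subject classifications.** Primary 49J45, Secondary 49K20, 76D55

## 1. Introduction

Our subject is the model problem of Wachsmuth [17] at high Reynolds numbers. It asks to minimize

$$J(y,u)=\frac{\alpha_T}{2}\int_\Omega|y(T)-y_T|^2dx+\frac{\alpha_Q}{2}\int_Q|y-y_Q|^2dxdt+\frac{\alpha_R}{2}\int_Q|\operatorname{curl}y|^2dxdt+\frac\gamma2\int_Q|u|^2dxdt\tag{1.1}$$

subject to

$$\begin{aligned}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p&=u,\quad \operatorname{div}y=0&&\text{in }Q,\\ y&=0&&\text{on }\partial\Omega\times(0,T),\\ y(0)&=y_0&&\text{in }\Omega,\end{aligned}\tag{1.2}$$

and to $|u_i|\le M$ a.e., $i=1,2$. The set $\Omega\subset\mathbb R^2$ is a bounded domain of class $C^\infty$, and $Q=\Omega\times(0,T)$. We fix $\gamma>0$, $\alpha_T,\alpha_Q\ge0$, $y_T\in L^2(\Omega)^2$, $y_Q\in L^2(Q)^2$, and a solenoidal $y_0\in C^\infty(\bar\Omega)^2$ vanishing on $\partial\Omega$. The remaining parameters run through sequences $\nu=\nu_n>0$, $\alpha_R=\alpha_n>0$, $M=M_n\in(0,\infty]$. Throughout we assume

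$$\textbf{(A)}\qquad \alpha_n\to0,\qquad \nu_n/\alpha_n\to0,\qquad M_n\to\infty .$$

We write $U_n$ for the admissible set and $J_n(u)$ for the reduced objective.

Each of these problems is nonconvex in general. We show that the nonconvexity disappears in the limit, and we identify the limit problem (Theorems 3.1–3.3). Besides a mean velocity and a mean control, it contains only two scalar functions of time. For a smooth extremal $(\bar y,\bar u)$ of the inviscid problem with adjoint state $\bar\lambda$, this leads to a complete test. The extremal is globally optimal in the limit exactly when the solution of

$$\dot\mu=\alpha_Q-\frac{\mu^2}{\gamma}-2\,\big|D\big(\bar\lambda(t)+\mu\,\bar y(t)\big)\big|_\infty,\qquad \mu(T)=-\alpha_T,\tag{1.3}$$

exists on $(0,T]$, where $D$ is the symmetric gradient. Otherwise it is beaten in every $L^2$-neighborhood of $\bar u$ (Theorem 4.2). Fixed box constraints and controls confined to a subdomain are not covered. For $\alpha_R=0$ we obtain only the upper bound, Theorem 3.2.

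The control of (1.2) goes back to Abergel and Temam [1]. Second-order methods were analyzed by Hinze and Kunisch [11], by Wachsmuth [17], and under no-gap conditions with strict complementarity by Casas and Mateos [7]. These results are local and concern a fixed viscosity. For semilinear equations, a sufficient condition for global optimality in terms of the adjoint state is given in [2]. The relaxation result closest to ours is that of Tahraoui and Vialard [15], who treat the acceleration functional on diffeomorphisms of an interval. They find a convex cost for oscillations and a sufficient condition of Riccati type.

Weak limits of incompressible flows are described by measure-valued solutions [9]. We use the convex inequality form of Eiter and Lasarzik [10]. Brenier [3] treated the Euler initial value problem by convex duality. Convex integration realizes relaxed solutions by rough weak solutions [8, 14], whereas we need smooth flows and the exact $L^2$-norm of their force. The idea that forces small in $L^2$ can reorganize an ideal flow is due to Shnirelman [13]. From Bruè, Colombo and Kumar [5] we take the idea of producing a stress as the time average of a single fast building block. Temporal correctors are used in [5, 6]. Our building block is a thin sliver of fluid running along a curved material track.

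Section 2 introduces the limit problem, and Section 3 contains the convergence theory. Optimality conditions are derived in Section 4, and two examples follow in Section 5. The construction behind the upper bound occupies Section 6.

## 2. Notations and preliminary results

Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2(\Omega)^2$ and $H^1(\Omega)^2$, and let $P$ be the orthogonal projection onto $H$. We write $|\cdot|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)^2$, and $\|\cdot\|_2$ for the norm of $L^2(Q)$. Convergence in $C_w([0,T];H)$ means weak convergence in $H$, uniformly in time. We set

$$B(y)=P(y\cdot\nabla)y,\qquad \mathcal E(y)=y_t+B(y),\qquad \mathcal V=V\cap C^\infty(\bar\Omega)^2 .$$

The set $\mathcal Z$ consists of all $z\in C^\infty(\bar Q)^2$ with $z(t)\in\mathcal V$ and $z(0)=y_0$.

Let $D\varphi=\frac12(\nabla\varphi+\nabla\varphi^T)$, and let $|D\varphi|_\infty$ be the essential supremum of its spectral norm. Our test space is

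$$\mathcal T=\{\varphi\in H:\ |D\varphi|_\infty<\infty\}.$$

By Korn's inequality, $\mathcal T\subset W^{1,p}(\Omega)^2$ for all $p<\infty$. For $\varphi\in\mathcal T$, the quadratic form

$$W_\varphi(y)=|D\varphi|_\infty|y|_2^2-(y,D\varphi\,y)$$

is nonnegative, hence convex and weakly lower semicontinuous on $H$.

**2.1. The state equation.** For every $u\in L^2(Q)^2$, system (1.2) has a unique strong solution, and this solution satisfies the energy equality [16]. Moreover, $J_n$ attains its minimum on $U_n$ by the direct method, cf. [1]. We recall that $|\operatorname{curl}y|_2=|\nabla y|_2$ on $V$.

**2.2. The convex problem.** In the next definition, $e$ and $j$ stand for the limits of $|y_n(t)|_2^2$ and $|u_n(t)|_2^2$.

**Definition 2.1 (Relaxed process).** *A quadruple*

$$\mathbf x=(y,u,e,j)\in C_w([0,T];H)\times L^2(Q)^2\times W^{1,1}(0,T)\times L^1(0,T)$$

*with $y(0)=y_0$ and $e(0)=|y_0|_2^2$ is a relaxed process if the following holds. For every $\varphi\in\mathcal T$ the function $(y,\varphi)$ is absolutely continuous, and a.e. on $(0,T)$*

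$$\frac d{dt}(y,\varphi)-(u,\varphi)+W_\varphi(y)\le|D\varphi|_\infty\,e,\tag{2.1}$$

$$|ay+bu|_2^2\le a^2e+ab\,\dot e+b^2j\qquad\forall a,b\in\mathbb R .\tag{2.2}$$

The limit problem $(\bar P)$ is to minimize

$$\bar J(\mathbf x)=\frac{\alpha_T}2\big(e(T)-2(y(T),y_T)+|y_T|_2^2\big)+\frac{\alpha_Q}2\int_0^T\big(e-2(y,y_Q)+|y_Q|_2^2\big)dt+\frac\gamma2\int_0^Tj\,dt$$

over all relaxed processes. The objective is affine and the constraints are convex.

Applying (2.1) to $\pm\varphi$ gives the equivalent form

$$\Big|\frac d{dt}(y,\varphi)-(u,\varphi)-(y,D\varphi\,y)\Big|\le\big(e-|y|_2^2\big)|D\varphi|_\infty .\tag{2.3}$$

Thus $y$ solves the Euler equations up to a Reynolds stress that is bounded by the energy defect. The square integrable forces that a unit defect can exert form the set

$$\mathcal K=\{F\in H:\ (F,\varphi)\le|D\varphi|_\infty\ \ \forall\varphi\in\mathcal T\}.$$

It contains $-P\operatorname{div}(\varrho\,\tau\otimes\tau)$ for every probability density $\varrho\in C_c^\infty(\Omega)$ and every smooth unit field $\tau$ near its support. As $D\varphi$ is trace-free, it follows that

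$$\inf_{F\in\mathcal K}(F,\varphi)=-|D\varphi|_\infty\qquad\forall \varphi\in\mathcal T.\tag{2.4}$$

Relaxed processes can be generated as follows. Let $y\in C^\infty(\bar Q)^2$ have values in $H$ with $y(0)=y_0$. Let $k$ be Lipschitz with $k(0)=0$, and let $F:[0,T]\to\mathcal K$ be piecewise continuous. Put

$$u=\mathcal E(y)-k^2F,\qquad g=\dot k+k(F,y),\qquad e=|y|_2^2+k^2,\qquad j=|u|_2^2+g^2 .\tag{2.5}$$

Then (2.3) holds by the definition of $\mathcal K$. Inequality (2.2) holds because $\frac12\dot e=(u,y)+kg$.

## 3. The inviscid limit

We say that pairs $(y_n,u_n)$ *converge to* $\mathbf x=(y,u,e,j)$ if

$$y_n\to y\ \text{in }C_w([0,T];H),\qquad |y_n|_2^2\to e\ \text{uniformly},\qquad u_n\rightharpoonup u\ \text{in }L^2(Q)^2 .$$

In this case the two tracking terms of $J$ converge to those of $\bar J$. Below, $y_n$ is the state belonging to $u_n$ and $\nu_n$.

**Theorem 3.1 (Lower bound).** *Assume (A), and let $J_n(u_n)$ be bounded. Then a subsequence of $(y_n,u_n)$ converges to a relaxed process $\mathbf x$ with $\int_0^Tj\,dt\le\liminf\|u_n\|_2^2$. In particular, $\bar J(\mathbf x)\le\liminf J_n(u_n)$ along this subsequence.*

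*Proof.* The controls are bounded in $L^2(Q)^2$, so the states are bounded in $L^\infty(0,T;H)$. The dissipation satisfies

$$\delta_n:=\nu_n\|\nabla y_n\|_2^2\le2(\nu_n/\alpha_n)J_n(u_n)\to0 .$$

By the energy equality, we can pass to a subsequence such that $u_n\rightharpoonup u$, $|y_n|_2^2\to e$ uniformly, and $2(u_n,y_n)\rightharpoonup\dot e$ in $L^2(0,T)$. We may also assume that $|u_n|_2^2\,dt$ converges weakly to a measure. Let $j$ be the density of its absolutely continuous part. Expanding $|ay_n+bu_n|_2^2$ and using weak lower semicontinuity gives an inequality of measures, whose absolutely continuous part is (2.2).

To test with $\varphi\in\mathcal T$, we use Kato's corrector [12]. In a collar of $\partial\Omega$ write $\varphi=(\partial_2\psi,-\partial_1\psi)$ with $\psi=0$ on $\partial\Omega$. Since $\varphi$ is bounded, $|\psi|\le C\operatorname{dist}(\cdot,\partial\Omega)$. Let $\varphi_n$ be the field with stream function $\vartheta(\operatorname{dist}(\cdot,\partial\Omega)/\nu_n)\psi$, where the smooth function $\vartheta$ equals one near zero and vanishes on $[1,\infty)$. Then $\varphi-\varphi_n\in V$ and

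$$|\varphi_n|_2\le C\nu_n^{1/2},\qquad|\nabla\varphi_n|_2\le C\nu_n^{-1/2},\qquad|D\varphi_n|_\infty\le C\nu_n^{-1}.$$

Poincaré's inequality in the strip of width $\nu_n$ gives $|(y_n,D\varphi_n\,y_n)|\le C\nu_n|\nabla y_n|_2^2$. Testing (1.2) with $\varphi-\varphi_n$ therefore yields, uniformly in $t$,

$$(y_n(t)-y_0,\varphi)=\int_0^t\Big[(u_n,\varphi)+|D\varphi|_\infty|y_n|_2^2-W_\varphi(y_n)\Big]ds+O\big(\nu_n^{1/2}+\delta_n^{1/2}\big).$$

Since $\mathcal T$ is dense in $H$, the Arzelà–Ascoli argument gives a subsequence converging in $C_w([0,T];H)$. Lower semicontinuity of $W_\varphi$ yields (2.1), integrated over any interval. Using both $\varphi$ and $-\varphi$, we obtain absolute continuity and then (2.1) itself. ∎

The converse is the central result of this article.

**Theorem 3.2 (Upper bound).** *Let $\nu_n\to0$, $0\le\alpha_n\to0$ and $M_n\to\infty$. For every relaxed process $\mathbf x$ there are $u_n\in U_n$ such that $(y_n,u_n)$ converges to $\mathbf x$ and*

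$$\limsup\|u_n\|_2^2\le\int_0^Tj\,dt,\qquad\limsup J_n(u_n)\le\bar J(\mathbf x).$$

The proof is given in Section 6. For every $v\in L^2(Q)^2$, these controls satisfy

$$\limsup\|u_n-v\|_2^2\le\int_0^T\big(j-2(u,v)+|v|_2^2\big)dt.\tag{3.1}$$

**Theorem 3.3 (Convex limit).** *Assume (A). Then $(\bar P)$ has a solution, and*

$$\lim_{n\to\infty}\ \min_{U_n}J_n=\min\bar J .$$

*Every sequence of globally optimal pairs has a subsequence converging to a solution of $(\bar P)$, with $\|u_n\|_2^2\to\int_0^Tj\,dt$.*

*Proof.* Relaxed processes exist by (2.5), so Theorem 3.2 gives $\limsup\min J_n\le\inf\bar J<\infty$. By Theorem 3.1, every subsequence of optimal pairs has a further subsequence with a limit $\mathbf x$ such that $\bar J(\mathbf x)\le\liminf\min J_n$. Hence equality holds throughout. The tracking terms converge, so the control term converges as well. ∎

## 4. Optimality conditions

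**4.1. Local solutions.** The SQP-method of [17] computes local solutions. Convexity of the limit restricts how far these can be from global ones.

**Theorem 4.1.** *Assume (A) and let $\rho>0$. Let $u_n\in U_n$ minimize $J_n$ on $\{v\in U_n:\|v-u_n\|_2\le\rho\}$. If $J_n(u_n)$ is bounded and $\{u_n\}$ is relatively compact in $L^2(Q)^2$, then $J_n(u_n)-\min_{U_n}J_n\to0$.*

*Proof.* From any subsequence extract one such that $u_n\to u$ strongly and Theorem 3.1 applies. The limit $\mathbf x$ has $j=|u|_2^2$. Let $\mathbf x^*$ solve $(\bar P)$, and let $v_n$ be the controls of Theorem 3.2 for $(1-\theta)\mathbf x+\theta\mathbf x^*$. By (3.1), $\limsup\|v_n-u_n\|_2^2\le C\theta<\rho^2$ for small $\theta>0$. Hence

$$\bar J(\mathbf x)\le\liminf J_n(u_n)\le\limsup J_n(u_n)\le(1-\theta)\bar J(\mathbf x)+\theta\bar J(\mathbf x^*).$$

It follows that $\bar J(\mathbf x)=\bar J(\mathbf x^*)=\lim J_n(u_n)$. ∎

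**4.2. A necessary and sufficient condition.** Let $J_0$ be the functional (1.1) with $\alpha_R=0$. A *smooth inviscid extremal* is a triple $\bar y,\bar u,\bar\lambda\in C^\infty(\bar Q)^2$ with values in $H$ that solves the first-order system for $\nu=\alpha_R=0$:

$$\begin{aligned}\mathcal E(\bar y)&=\bar u=-\bar\lambda/\gamma,&\bar y(0)&=y_0,\\-\bar\lambda_t-2P(D\bar\lambda\,\bar y)&=\alpha_QP(\bar y-y_Q),&\bar\lambda(T)&=\alpha_TP(\bar y(T)-y_T).\end{aligned}\tag{4.1}$$

**Theorem 4.2 (Riccati test).** *Assume (A). For a smooth inviscid extremal the following are equivalent.*

(i) *$\min_{U_n}J_n\to J_0(\bar y,\bar u)$.*

(ii) *For some $\rho>0$, $\ \liminf_n\inf\{J_n(u):u\in U_n,\ \|u-\bar u\|_2\le\rho\}\ge J_0(\bar y,\bar u)$.*

(iii) *The solution of (1.3) exists on $(0,T]$.*

*If this solution exists on $[0,T]$, then every sequence of globally optimal controls converges to $\bar u$ strongly in $L^2(Q)^2$.*

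*Proof.* Clearly (i) implies (ii). Since $-\dot\mu\ge\mu^2/\gamma-\alpha_Q$, the function $\mu$ is bounded below and can only blow up to $+\infty$. If it exists on $(0,T]$, the same inequality gives $|\mu(t)|\le C/t$.

STEP 1: *An exact expansion.* We use relative energies, as in [4]. For a relaxed process put $w=y-\bar y$, $h=u-\bar u$ and

$$\hat e=|w|_2^2+e-|y|_2^2,\qquad\hat p=(h,w)+\tfrac12\dot e-(u,y),\qquad\hat\jmath=|h|_2^2+j-|u|_2^2 .$$

By (2.2), $\hat e,\hat\jmath\ge0$ and $\hat p^2\le\hat e\hat\jmath$. For $\varphi\in C^1([0,T];\mathcal T)$ define

$$S(\varphi)=\frac d{dt}(w,\varphi)-(w,\varphi_t+2D\varphi\,\bar y)-(h,\varphi).$$

Inequality (2.3) extends to such $\varphi$ by Riemann sums, with the additional term $-(y,\varphi_t)$. Subtracting the equation for $\bar y$ gives $|S(\varphi)|\le\hat e\,|D\varphi|_\infty$. We insert $\varphi=\bar y$, using $2P(D\bar y\,\bar y)=B(\bar y)$, and then $\varphi=\bar\lambda$, using (4.1). This yields

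$$\tfrac12\dot{\hat e}=\hat p-S(\bar y),\tag{4.2}$$

$$\bar J(\mathbf x)-J_0(\bar y,\bar u)=\frac{\alpha_T}2\hat e(T)+\int_0^Tf\,dt,\qquad f=\frac{\alpha_Q}2\hat e+\frac\gamma2\hat\jmath+S(\bar\lambda).\tag{4.3}$$

Wherever $\mu$ exists, put $\varphi=\bar\lambda+\mu\bar y$. Then (1.3) and (4.2) give

$$f-\frac d{dt}\frac{\mu\hat e}2=\frac1{2\gamma}\big(\mu^2\hat e-2\gamma\mu\hat p+\gamma^2\hat\jmath\big)+\big(\hat e\,|D\varphi|_\infty+S(\varphi)\big).\tag{4.4}$$

Both brackets are nonnegative.

STEP 2: *(iii) implies (i).* By (4.2) and Gronwall's lemma, $\hat e(t)\le Ct\int_0^t\hat\jmath\,ds$. Hence $\mu\hat e\to0$ as $t\to0$. Integrating (4.4) shows that (4.3) is nonnegative. Thus $(\bar y,\bar u,|\bar y|_2^2,|\bar u|_2^2)$ solves $(\bar P)$, and (i) follows from Theorem 3.3.

If $\mu$ exists on $[0,T]$, this remains true when $\mu^2/\gamma$ in (1.3) is replaced by $\mu^2/\gamma'$ with $\gamma'<\gamma$ close to $\gamma$. The same computation then bounds (4.3) below by $\frac12(\gamma-\gamma')\int\hat\jmath\,dt$. So $\hat\jmath=0$ for every solution of $(\bar P)$, and Theorem 3.3 gives strong convergence.

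STEP 3: *(ii) implies (iii).* Suppose that $\mu\to+\infty$ as $t\downarrow t_0>0$. Use (2.5) with $y=\bar y$ and $k=\theta\varkappa$. Then $\hat e=k^2$, $\hat p=kg$, $\hat\jmath=g^2+k^4|F|_2^2$ and $S(\varphi)=k^2(F,\varphi)$. So (4.3) equals $\theta^2I+O(\theta^4)$, where

$$I=\frac{\alpha_T}2\varkappa(T)^2+\int_0^T\Big[\frac{\alpha_Q}2\varkappa^2+\frac\gamma2\big(\dot\varkappa+\varkappa(F,\bar y)\big)^2+\varkappa^2(F,\bar\lambda)\Big]dt.\tag{4.5}$$

Fix $t_1\in(t_0,T)$ with $\mu(t_1)>\alpha_QT+\gamma/t_0$. On $[0,t_1]$ take $F=0$ and $\varkappa=t/t_1$. On $[t_1,T]$ use (2.4) to choose a step function $F$ with

$$(F,\bar\lambda+\mu\bar y)\le-|D(\bar\lambda+\mu\bar y)|_\infty+\eta,$$

and solve $\dot\varkappa=\varkappa\,(\mu/\gamma-(F,\bar y))$ with $\varkappa(t_1)=1$. Since $|(F,\bar y)|\le|D\bar y|_\infty$, the function $\varkappa$ is bounded independently of $\eta$. On $[t_1,T]$ the integrand in (4.5) is at most $\frac d{dt}(\mu\varkappa^2/2)+\eta\varkappa^2$. Therefore

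$$2I\le\alpha_QT+\gamma/t_0-\mu(t_1)+C\eta<0$$

for small $\eta$. For small $\theta$ we obtain a relaxed process with $\bar J<J_0(\bar y,\bar u)$ and $\int\hat\jmath\,dt<\rho^2$. Theorem 3.2 and (3.1) now contradict (ii). ∎

## 5. Examples

Both examples work in any domain $\Omega$. Choose the origin and $r_2$ such that $\{|x|\le r_2\}\subset\Omega$, and let $0<r_1<r_2$. Take $\vartheta\in C_c^\infty(r_1,r_2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on some interval. With $x^\perp=(-x_2,x_1)$ put

$$\phi(x)=-2x^\perp\int_{|x|}^\infty\frac{\vartheta(s)}s\,ds .$$

In polar coordinates $D\phi=\vartheta\,(e_r\otimes e_\theta+e_\theta\otimes e_r)$, so $|D\phi|_\infty=1$. Let $\tau=(e_r+e_\theta)/\sqrt2$, and let $\varrho$ be a smooth radial probability density supported in $\{\vartheta=1\}$. Then $F_0=-P\operatorname{div}(\varrho\,\tau\otimes\tau)$ lies in $\mathcal K$ and satisfies $(F_0,\phi)=1$.

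Radial fields $f(r)e_r$ are gradients. Hence $F_0$, like $\phi$, is a smooth compactly supported field of the form $f(r)e_\theta$. Every such field $v$ satisfies $B(v)=0$ and $P(D\phi\,v)=0$.

**Example 1: coercivity does not suffice.** Let $\gamma=\alpha_Q=1$, $\alpha_T=0$, $T=\pi$ and $y_0=0$. For a positive integer $\omega$ set

$$\bar y=\frac{2(1-\cos\omega t)}\omega\,\phi,\qquad\bar u=-\bar\lambda=2\sin(\omega t)\,\phi,\qquad y_Q=\bar y+\bar\lambda_t .$$

This is a smooth inviscid extremal. Let $w$ be smooth with values in $H$ and $w(0)=0$, and put $h=w_t+B'(\bar y)w$. The second derivative of the Lagrangian is

$$\mathcal L''[(w,h)]^2=\|w\|_2^2+\|h\|_2^2-4\int_0^\pi\sin(\omega t)\,(w,D\phi\,w)\,dt .$$

The energy estimate gives $\sup_t|w|_2\le C\|h\|_2$. The Lie bracket of $\bar y$ and $w$ lies in $H$, so

$$P(\bar y\cdot\nabla)w=(\bar y\cdot\nabla)w-(\mathrm{Id}-P)(w\cdot\nabla)\bar y .$$

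An integration by parts in space now gives $|\frac d{dt}(w,D\phi\,w)|\le C|w|_2(|h|_2+|w|_2)$. The constants do not depend on $\omega$. Integrating by parts in time, we find

$$\mathcal L''[(w,h)]^2\ge(1-C/\omega)\|h\|_2^2 .$$

For large $\omega$, the inviscid version of the second-order condition (SSC) of [17] thus holds in all smooth directions.

Now take $\varkappa=t$ and $F=\operatorname{sgn}(\sin\omega t)F_0$ in (4.5). As $\omega\to\infty$,

$$I\to\frac{\pi^3}6+\frac\pi2-\frac{4\pi^2}3<0 .$$

So for large $\omega$ the extremal has none of the properties (i)–(iii).

**Example 2: optimal flows with a Reynolds stress.** The defect $e-|y|_2^2$ cannot be omitted from $(\bar P)$.

**Theorem 5.1.** *Let $\gamma=\alpha_Q=\alpha_T=1$ and $y_0=0$. There are $T>0$, smooth targets $y_Q,y_T$, smooth fields $\bar y,\bar u$ with values in $H$, and a function $k>0$ on $(0,T]$ with the following property. Under (A), all globally optimal pairs satisfy $y_n\to\bar y$ in $C_w([0,T];H)$ and $u_n\rightharpoonup\bar u$, but*

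$$\liminf|y_n(t)-\bar y(t)|_2\ge k(t),\qquad\mathcal E(\bar y)(t)\ne\bar u(t)\qquad\forall t\in(0,T].$$

*Proof.* Let $\ddot a=(1-2t)a$ with $a(0)=0$ and $\dot a(0)=1$. By Sturm's theorem, $a$ has a first positive zero. Before it, $\mu=\dot a/a$ passes from $+\infty$ to $-\infty$, and we choose $T$ in this interval with $\mu(T)=-1$. Note that $\dot\mu+\mu^2=1-2t$, and that $t\mu$ and $t/a$ are smooth on $[0,T]$. In $\operatorname{span}\{\phi,F_0\}\times\mathbb R$ solve

$$\dot Z=\frac ta\,\phi+a\varkappa^2F_0,\qquad\dot\varkappa=-a\varkappa\,(F_0,Z),\qquad Z(0)=0,\quad\varkappa(0)=1 .$$

The solution exists on $[0,T]$ because $\frac d{dt}(|Z|_2^2+\varkappa^2)=2(t/a)(\phi,Z)$, and $\varkappa$ stays positive. Apply (2.5) to $\bar y=aZ$, $k=a\varkappa$ and $F_0$. This gives a relaxed process $\bar{\mathbf x}$ with $\bar u=\mu\bar y+t\phi$ and $g=\mu k$. Define

$$y_T=T\phi,\qquad y_Q=2t\bar y-(1+t\mu)\phi .$$

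Let $\mathbf x$ be any relaxed process. By (2.2), $|\dot e|\le2\sqrt{ej}$, so $e(t)\le t\int_0^tj\,ds$ and $\mu e\to0$ as $t\to0$. We integrate (2.2) with the coefficients $(-\mu,1)$, and (2.1) with $\varphi=\phi$ and the weight $t$:

$$\int_0^Tj\,dt\ge\int_0^T\big[|u-\mu y|_2^2-(1-2t)e\big]dt-e(T),$$

$$0\ge T(y(T),\phi)+\int_0^T\big[tW_\phi(y)-te-(y,\phi)-t(u,\phi)\big]dt .$$

Both are equalities for $\bar{\mathbf x}$. Insert the first into $\bar J$ and add the second. All terms containing $e$ cancel. Since $W_\phi(y-\bar y)=W_\phi(y)-2(y,\bar y)+|\bar y|_2^2$, completing the square gives

$$\bar J(\mathbf x)\ge\bar J(\bar{\mathbf x})+\int_0^T\Big[\tfrac12|u-\mu y-t\phi|_2^2+t\,W_\phi(y-\bar y)\Big]dt .$$

If $\mathbf x$ is optimal, then $v=y(t)-\bar y(t)$ satisfies $W_\phi(v)=0$ for a.e. $t$. So $v$ vanishes where $\vartheta<1$ and is parallel to $\tau$ elsewhere. Its stream function is therefore constant outside the disc $\{|x|\le r_2\}$ and constant along almost every integral curve of $\tau$. These curves are logarithmic spirals that leave the disc, hence $v=0$.

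Thus $y=\bar y$ and $u=\bar u$. Inequality (2.3) with $\varphi=\phi$ gives $e-|\bar y|_2^2\ge k^2$. The claims follow from Theorem 3.3 and $\mathcal E(\bar y)-\bar u=k^2F_0$. ∎

## 6. Proofs

It remains to prove Theorem 3.2. We store the energy defect $k^2$ in a sliver of fluid of area $\varepsilon^2$ and speed $k/\varepsilon$. The pressure keeps the sliver on a closed track, and the reaction on the surrounding fluid averages to $k^2F$.

**6.1. Forces of loops.** A *loop* is a smooth immersion $c:\mathbb R/\mathbb Z\to\Omega$. Self-intersections are allowed. We denote its length, unit tangent, normal and curvature by $L$, $\tau$, $N=\tau^\perp$ and $\kappa$. For $|r|\le r_0$ put

$$\Phi(s,r)=c(s)+\rho(s,r)N(s),\qquad |c'|\big(\rho-\tfrac12\kappa\rho^2\big)=r,\qquad\rho(s,0)=0 .$$

Then $\det\nabla\Phi=1$. For small $r_0$ and $s_0<1/4$, the map $\Phi$ embeds every rectangle $\{|s-\sigma|\le s_0,\ |r|\le r_0\}$ into $\Omega$. Fix $\chi\in C_c^\infty(-r_0,r_0)$ with $\chi=1$ near zero.

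Let $X$ be a smooth diffeomorphism of $\bar\Omega$ with Jacobian one. Along $X\circ c$ we use the chart $\Psi=X\circ\Phi$, and we write $m(s)=|\Psi_s(s,0)|$. The symbols $L,\tau,N,\kappa$ then refer to $X\circ c$. For a function $f(s,r)$, the fields

$$\nabla f=f_r\Psi_s^\perp-f_s\Psi_r^\perp,\qquad\operatorname{rot}f=f_r\Psi_s-f_s\Psi_r,$$

placed at the point $\Psi(s,r)$, are its Euclidean gradient and its solenoidal rotated gradient.

For $\varphi$ smooth and solenoidal near the image of $\Psi$, integration by parts along the loop and on the two half-cylinders $\pm r>0$ gives

$$\frac1L\int_{X\circ c}\tau\cdot D\varphi\,\tau\,d\ell=-\frac1L\int_{X\circ c}\kappa\,N\cdot\varphi\,d\ell=\frac1{2L}\int_0^1\!\!\int\operatorname{sgn}(r)\,\nabla(\kappa\chi)\cdot\varphi(\Psi)\,dr\,ds.\tag{6.1}$$

The map $\Psi$ has bounded multiplicity, so the last expression is bounded on $H$. We denote it by $(F_{X\circ c},\varphi)$. By dominated convergence, $F_{X\circ c}\in H$ depends continuously on $X\in C^3$.

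**Lemma 6.1.** *Let $c_*:[-\frac14,\frac14]\to\Omega$ be a smooth regular arc. Every $F\in\mathcal K$ is a limit in $H$ of forces $F_c$ of loops $c$ that extend $c_*$.*

*Proof.* Let $\varphi\in H$ satisfy $C_0:=\sup_c(F_c,\varphi)<\infty$, where the supremum runs over all loops. Let $\varphi_\delta$ be an interior mollification. Averaging (6.1) over translates of a loop shows that the mean of $\tau\cdot D\varphi_\delta\,\tau$ is at most $C_0$ on every loop at distance greater than $\delta$ from $\partial\Omega$. Small thin ellipses give $v\cdot D\varphi_\delta(x)v\le C_0$ for all unit vectors $v$. As $D\varphi_\delta$ is trace-free, we conclude that $\varphi\in\mathcal T$ and $|D\varphi|_\infty\le C_0$. Hence $(F,\varphi)\le C_0$. By the Hahn–Banach theorem, $F$ lies in the closed convex hull of all $F_c$.

Now let $\sum\theta_iF_{c_i}$ be a finite convex combination. Since $\Omega$ is connected, some loop contains $c_*$ and a short arc of each $c_i$. At these short arcs insert $\lfloor l\theta_i/L_i\rfloor$ laps of $c_i$, where $L_i$ is the length of $c_i$. By (6.1), $LF_c$ is additive under this operation and independent of the parametrization. So the forces of the resulting loops tend to $\sum\theta_iF_{c_i}$ as $l\to\infty$. ∎

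**6.2. The moving sliver.**

**Lemma 6.2.** *Let $y\in\mathcal Z$ and $F\in C([0,T];H)$ with values in $\mathcal K$. Let $k\in C^\infty[0,T]$ with $k(0)=0$ and $k>0$ on $(0,T]$. Define $u,g$ by (2.5). For each $\eta>0$ there are $z_\varepsilon\in\mathcal Z$ and fields $\zeta_\varepsilon$ with $|\zeta_\varepsilon(t)|_2=1$ and $|\zeta_\varepsilon(t)|_1=\varepsilon$ such that, as $\varepsilon\to0$,*

$$\sup_t|z_\varepsilon-y-k\zeta_\varepsilon|_2\to0,\qquad\limsup\|\mathcal E(z_\varepsilon)-u-gP\zeta_\varepsilon\|_2\le C\eta .$$

*The constant $C$ depends only on $y$ and $k$.*

*Proof.* Constants in $O(\cdot)$ may depend on $\eta$, but not on $\varepsilon$ or $t$.

STEP 1: *The tracks.* Choose an arc $c_*$ along which $\tau\cdot Dy_0\,\tau=0$. If $Dy_0\equiv0$, any arc will do. Otherwise the trace-free matrix $Dy_0$ has a smooth field of null directions on some open set, and we take an integral curve.

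Let $X^0(t)$ be the flow of $y$. Apply Lemma 6.1 to $F(t)$ and the arc $X^0(t)\circ c_*$, and use compactness of $[0,T]$. We obtain a finite partition $0=t_0<t_1<\dots$ of $[0,T]$ and loops $c_i$ extending $c_*$ such that $F_i(t):=F_{X^0(t)\circ c_i}$ satisfies

$$|F_i(t)-F(t)|_2<\eta\quad\text{in a neighborhood of }[t_{i-1},t_i].\tag{6.2}$$

We use the same $r_0,s_0,\chi$ for all loops. Their charts then coincide for $|s|\le s_0$. Let $m^0(t,s)$ be the function $m$ of the loop $X^0(t)\circ c_i$. Choose $0\le a\in C_c^\infty(-\ell,\ell)$ with $\int a=\frac12$, where $2\ell\le s_0\min m^0$ for every loop.

For $X$ close to some $X^0(t)$ and $\sigma\in\mathbb R$, put

$$\xi(s)=\int_\sigma^sm\,ds',\qquad G_i(X,\sigma)=P\Big[\operatorname{sgn}(r)\big(\operatorname{rot}(a'(\xi)\chi)+\nabla(\kappa\,a(\xi)\chi)\big)\Big].$$

The bracket is supported in one embedded rectangle and is extended by zero. The map $G_i$ is continuous from $C^3\times\mathbb R$ to $H$ and has period one in $\sigma$. For fixed $s$ we have $\int_{\mathbb R}a'(\xi)m(\sigma)d\sigma=0$ and $\int_{\mathbb R}a(\xi)m(\sigma)d\sigma=\frac12$. Periodicity and (6.1) therefore give

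$$\int_0^1G_i(X,\sigma)\,m(\sigma)\,d\sigma=L\,F_{X\circ c_i}.\tag{6.3}$$

STEP 2: *The surrounding flow.* The fields $\tilde G_i(t,\sigma)=G_i(X^0(t),\sigma)-F_i(t)$ form a compact subset of $H$. Choose an orthogonal projection $\Pi$ onto a finite-dimensional subspace of $\mathcal V$ with $|\tilde G_i-\Pi\tilde G_i|_2\le\eta$. Define

$$Z_i(t,\sigma)=\int_0^\sigma\Pi\tilde G_i(t,s)\,m^0\,ds,\qquad R_i(t,\sigma)=\int_0^\sigma\big(m^0_t-(F_i,y)\,m^0\big)ds .$$

These functions are smooth, as one sees by writing $(G_i,\varphi)$ in the coordinates $(s,r)$. They are periodic in $\sigma$ and vanish at the integers. For $Z_i$ this follows from (6.3). For $R_i$ it follows from (6.1) and $m_t^0=m^0\,\tau\cdot Dy\,\tau$.

With $m$ belonging to $X(t)\circ c_i$, we solve

$$X_t=Y\circ X,\qquad\dot\sigma=\frac K{\varepsilon\,m(t,\sigma)},\qquad Y=y+\varepsilon kZ_i(t,\sigma),\qquad K=k-\varepsilon R_i(t,\sigma),$$

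starting from $X(0)=\mathrm{id}$, $\sigma(0)=0$ and $i=1$. We switch from $i$ to $i+1$ at the first time $t\ge t_i$ at which $\sigma$ is an integer.

After a smooth extension of the fields to the plane, this is a locally Lipschitz differential equation in $C^l(\bar\Omega)^2\times\mathbb R$ for each $l\ge2$. Along any solution, $Y(t)\in\mathcal V$ and $Y-y=O(\varepsilon)$ in every $C^l$. So $X$ is a diffeomorphism with Jacobian one, and $X-X^0$ and $X_t-X_t^0$ are $O(\varepsilon)$ in every $C^l$. In particular $m\ge m^0/2$ for small $\varepsilon$. Hence the solution exists on $[0,T]$ and is smooth between the switching times.

Since $k(t_i)>0$, each switch occurs within $O(\varepsilon)$ of $t_i$, so (6.2) holds for the loop in use. The functions $Y$ and $K$ are continuous at the switches. Differentiation gives

$$Y_t=y_t+k^2\,\Pi\tilde G_i(t,\sigma)+O(\varepsilon)\quad\text{in every }C^l,\tag{6.4}$$

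$$g_\varepsilon:=\dot K+K\,\frac{m_t}m(t,\sigma)=\dot k+k(F_i,y)+O(\varepsilon).\tag{6.5}$$

Consequently $\dot K$ is bounded, and so are $\Psi,\Psi_t,\Psi_{tt}$ with all their spatial derivatives.

STEP 3: *The sliver and its acceleration.* With $\xi(t,s)=\int_{\sigma(t)}^sm\,ds'$, define the half-thickness $d$ and the coordinate speed $q$ by

$$d=\varepsilon^2m\,a(\xi),\qquad mq=-\xi_t=\frac K\varepsilon-\int_\sigma^sm_t\,ds'.$$

Then

$$d_t+(qd)_s=0,\qquad(mq)_s=-m_t,\qquad(mq)_t=g_\varepsilon/\varepsilon+O(1).\tag{6.6}$$

For $|s-\sigma|\le s_0$, the functions $q$, $q_t$ and their $s$-derivatives are $O(1/\varepsilon)$. Put

$$\Theta=\tfrac12\big(|r+d|-|r-d|\big),\qquad\psi=q\,\Theta\,\chi,\qquad z=Y+\operatorname{rot}\psi .$$

The sliver $\{|r|<d\}$ has area $\varepsilon^2$ and lies in $\{\chi=1\}$. Let $\zeta_\varepsilon=\tau/\varepsilon$ on it and $\zeta_\varepsilon=0$ elsewhere. At $t=0$ we have $K=0$, and $m_t=0$ on $c_*$. So $q(0,\cdot)=0$ there, and $z(0)=y_0$.

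The chart $\Psi$ moves with $Y$. A particle of the flow $z$ therefore has coordinate velocities $v=\psi_r$ and $w=-\psi_s$. With $\mathcal D=\partial_t+v\partial_s+w\partial_r$, we obtain away from $r=\pm d$

$$z_t+(z\cdot\nabla)z=Y_t+(Y\cdot\nabla)Y+A,$$

$$A=2v\Psi_{ts}+2w\Psi_{tr}+v^2\Psi_{ss}+2vw\Psi_{sr}+w^2\Psi_{rr}+(\mathcal Dv)\Psi_s+(\mathcal Dw)\Psi_r .\tag{6.7}$$

We compare $A$ with the gradient of the compactly supported Lipschitz function

$$\pi=\frac bm\,\Theta\,\chi,\qquad b=N\cdot\big(2q\Psi_{ts}+q^2\Psi_{ss}\big)\big|_{r=0}=\frac{K^2\kappa}{\varepsilon^2}+O(1/\varepsilon).$$

The expansion of $b$ may be differentiated in $s$.

*Inside the sliver*, $v=q$, $w=-q_sr=O(\varepsilon)$ and $\mathcal Dw=O(1)$. Since $r=O(\varepsilon^2)$,

$$A=\big(2q\Psi_{ts}+q^2\Psi_{ss}+(q_t+qq_s)\Psi_s\big)\big|_{r=0}+O(1).$$

The normal component of the bracket is $b$. By (6.6), its tangential component is

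$$2qm_t+q^2m_s+m(q_t+qq_s)=(mq)_t+q\big((mq)_s+m_t\big)=g_\varepsilon/\varepsilon+O(1).$$

Moreover $\nabla\pi=bN+O(1)$. Hence $A-\nabla\pi=g_\varepsilon\zeta_\varepsilon+O(1)$ and $\operatorname{rot}\psi=K\zeta_\varepsilon+O(1)$.

*Outside the sliver*, $\psi=\varepsilon^2mq\,a(\xi)\chi\operatorname{sgn}r$ is $O(\varepsilon)$ with its spatial derivatives on either side. Likewise, with one spatial derivative,

$$\psi_t=-K^2a'(\xi)\chi\operatorname{sgn}r+O(\varepsilon),\qquad\pi=K^2\kappa\,a(\xi)\chi\operatorname{sgn}r+O(\varepsilon).$$

By (6.7), $A=\operatorname{rot}\psi_t+O(\varepsilon)$ there.

A bounded function supported in the sliver has $L^2$-norm $O(\varepsilon)$. Combining the two regions and using $P\nabla\pi=0$, we find in $L^2(\Omega)^2$

$$z=y+k\zeta_\varepsilon+O(\varepsilon),\qquad PA=g_\varepsilon P\zeta_\varepsilon-k^2G_i(X,\sigma)+O(\varepsilon).$$

By continuity of $G_i$ and compactness, $G_i(X,\sigma)=F_i+\tilde G_i+o(1)$ uniformly. With (6.4) and (6.5) we arrive at

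$$\mathcal E(Y)+PA-u-gP\zeta_\varepsilon=k^2(F-F_i)+k^2(\Pi\tilde G_i-\tilde G_i)+k(F_i-F,y)P\zeta_\varepsilon+o(1).$$

The right-hand side has norm at most $C\eta+o(1)$.

STEP 4: *Smoothing.* Fix $\varepsilon$. Let $\Lambda$ be smooth with $\Lambda(x)=|x|$ for $|x|\ge1$. Put $p_\pm=r\pm d$ and replace $\Theta$ by

$$\Theta_h=\frac h2\big(\Lambda(p_+/h)-\Lambda(p_-/h)\big).$$

The resulting field $z_h$ has values in $\mathcal V$ and satisfies $z_h(0)=y_0$. It is bounded uniformly in $h$, and it differs from $z$ only in the layers $|p_\pm|<h$. So $z_h\to z$ in $L^\infty(0,T;H)$. Let $A_h$ be the corresponding expression (6.7). We claim that $A_h\to A$ in $L^2(Q)^2$.

All terms of $A_h$ are bounded uniformly in $h$, except for bounded multiples of

$$E_\pm=h^{-1}\Lambda''(p_\pm/h)\,\mathcal Dp_\pm .$$

Write $\Lambda_\pm=\Lambda'(p_\pm/h)$. In the layers,

$$v=\tfrac12q(\Lambda_+-\Lambda_-),\qquad w=-q_s\Theta_h-\tfrac12qd_s(\Lambda_++\Lambda_-),$$

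and the first identity in (6.6) yields

$$\mathcal Dp_\pm=-q_s(\Theta_h\pm d)-qd_s(\Lambda_\mp\pm1).$$

On $|p_\pm|<h$ the first term is $O(h)$. The second term vanishes there when $d\ge h$. Since $d$ is nonnegative and smooth, $d_s^2\le2\max|d_{ss}|\,d$. So the second term is $O(\sqrt h)$ for $0<d<h$, and it vanishes for $d=0$. Therefore

$$|E_\pm(t)|_2^2\le C_\varepsilon\big(h+\operatorname{meas}\{s:0<d(t,s)<h\}\big).$$

This tends to zero boundedly in $t$, which proves the claim.

The field $z_h$ is continuous at the switching times, because the charts coincide near integer values of $s$. A mollification in time near these finitely many instants changes $z_h$ arbitrarily little in $H^1(0,T;C^1(\bar\Omega)^2)$. Taking $h$ and the mollification parameter small enough, we obtain $z_\varepsilon\in\mathcal Z$ with the required properties. ∎

**6.3. Proof of Theorem 3.2.** Assume first that $u$ has values in $H$.

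STEP 1: *Smoothing in time.* Extend $\mathbf x$ to $t<0$ by the constant quadruple $(y_0,B(y_0),|y_0|_2^2,|B(y_0)|_2^2)$, which satisfies (2.1) and (2.2). Shift the result to the right by $2\theta$ and mollify it in time at scale $\theta$. By Jensen's inequality we get a relaxed process that is smooth in time and constant on $[0,\theta]$. As $\theta\to0$, its components converge in $C_w([0,T];H)$, $L^2$, $C[0,T]$ and $L^1$, respectively. We fix $\theta$ and again write $(y,u,e,j)$ for the smoothed process.

STEP 2: *Smoothing in space.* Let $\delta>0$. Let $\Pi$ run through orthogonal projections onto finite-dimensional subspaces of $\mathcal V$ containing $y_0$, with $\Pi\to\mathrm{Id}$ strongly on $H$. Then $\tilde y=\Pi y$ lies in $\mathcal Z$ and tends to $y$ in $C^1([0,T];H)$. Define

$$k^2=e+\delta-|\tilde y|_2^2\ge\delta,\qquad k^2F=y_t-u+B(\tilde y).$$

By (2.3),

$$k^2(F,\varphi)\le\big(e-|y|_2^2+2|y|_2|y-\tilde y|_2\big)|D\varphi|_\infty\qquad\forall\varphi\in\mathcal T .$$

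So $F(t)\in\mathcal K$ as soon as $2|y|_2|y-\tilde y|_2\le\delta$. For the triple $(\tilde y,k,F)$, formula (2.5) gives

$$\tilde u=u+\tilde y_t-y_t,\qquad kg=\tfrac12\dot e-(\tilde u,\tilde y).$$

As $\Pi\to\mathrm{Id}$, we have uniformly in time $\tilde u\to u$ and

$$g^2\to\frac{\big(\frac12\dot e-(u,y)\big)^2}{e-|y|_2^2+\delta}\le j-|u|_2^2 .$$

The inequality is the determinant condition contained in (2.2).

On $[0,\theta]$ we have $F=0$ and $k=\sqrt\delta$. There we replace $k$ by $\sqrt\delta\,\beta(t/\theta)$, where $\beta$ is smooth, $\beta(0)=0$, $0<\beta\le1$ on $(0,1]$, and $\beta=1$ near $1$. This leaves $\tilde u$ unchanged and adds at most $C\delta/\theta$ to $\int g^2dt$. Now Lemma 6.2 applies.

STEP 3: *Conclusion.* The fields $\zeta_\varepsilon(t)$ tend weakly to zero, uniformly in $t$. Hence $z_\varepsilon\to\tilde y$ in $C_w([0,T];H)$, $|z_\varepsilon|_2^2\to|\tilde y|_2^2+k^2$ uniformly, and

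$$\tilde u+gP\zeta_\varepsilon\rightharpoonup\tilde u,\qquad\limsup\|\tilde u+gP\zeta_\varepsilon\|_2^2\le\|\tilde u\|_2^2+\int_0^Tg^2dt .$$

We let $\varepsilon\to0$, $\eta\to0$, $\Pi\to\mathrm{Id}$, $\delta\to0$ and $\theta\to0$, in this order. The weak topologies involved are metrizable on bounded sets. A diagonal argument therefore gives $z_l\in\mathcal Z$ and smooth forces $f_l=\mathcal E(z_l)$ such that $(z_l,f_l)$ converges to the original process and $\limsup\|f_l\|_2^2\le\int_0^Tj\,dt$.

For general $u$, apply this to the relaxed process $(y,Pu,e,j-|u-Pu|_2^2)$, and add to $f_l$ smooth gradients that converge to $u-Pu$ in $L^2(Q)^2$. The same conclusion follows, now with $Pf_l=\mathcal E(z_l)$.

For fixed $l$, the control $f_l-\nu_n\Delta z_l$ is bounded uniformly in $n$, so it belongs to $U_n$ for large $n$. Its state under (1.2) is exactly $z_l$. Moreover, $\nu_n\|\Delta z_l\|_2\to0$ and $\alpha_n\|\operatorname{curl}z_l\|_2^2\to0$. Letting $l=l(n)$ tend to infinity slowly enough completes the proof. ∎
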